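# The sharp L₁ efficiency of smoothed histograms relative to gamma kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much can be lost, in mean integrated absolute error, by using the Poisson smoothed histogram instead of the gamma kernel estimator for an iid sample on [0, ∞). Take any density that the gamma kernel estimates at the rate $n^{-2/5}$, and give both estimators their best deterministic bandwidth. We prove that the smoothed histogram asymptotically needs at most √2 times as many observations. The constant √2 is sharp, and there is no bound in the other direction. The proof combines the exact limit of the normalized risk, obtained for every density, with a Hardy inequality whose weight depends on the density itself. For $C^2$ densities with bounded support, the same sharp constant holds against Chen's modified gamma kernel. For these densities we also give an exact formula for the worst-case efficiency of two generalized kernel estimators, in explicit ranges of their drift parameters, and show that it can fail outside these ranges.

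*Key words and phrases:* Gamma kernel, Hardy inequality, Hodges–Lehmann bound, L₁ error, relative efficiency, smoothed histogram.
*MSC:* Primary 62G07; secondary 62G20, 26D15.

## 1 Introduction

The smoothed histogram of Gawronski and Stadtmüller (1980) and the gamma kernel estimator of Chen (2000) are two standard nonnegative estimators of a density $f$ on the half-line. They have the same asymptotic variance. With bandwidth $h$, their leading bias is $hL_af$, where

$$L_af=af'+\tfrac12xf''.$$

The *drift* $a$ is $1/2$ for the smoothed histogram and $1$ for the gamma kernel. For Chen's modified gamma kernel it is $0$.

In $L_2$ the comparison is immediate. For smooth $f$ with bounded support,

$$\int(L_af)^2=\tfrac14\int x^2f''^2+a(a-\tfrac12)\int f'^2 .$$

So the smoothed histogram always beats the gamma kernel, and the best drift is $1/4$; see Igarashi and Kakizawa (2014) for this choice.

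In $L_1$, Bouezmarni, Mesfioui and Rolin (2003) gave asymptotic expressions for both risks, for smooth densities with bounded support, but did not compare them. They followed the treatment of the standard kernel by Devroye and Penrod (1984) and Devroye and Györfi (1985); see also Hall and Wand (1988). Other work concerns consistency (Bouezmarni and Scaillet, 2005), pointwise expansions (Ouimet, 2021), the behavior of Chen's two kernels near the origin (Malec and Schienle, 2014), and minimax rates in $L_p$ (Ouimet, 2026). None of these results gives the worst-case $L_1$ efficiency of one estimator relative to the other.

We determine it, in the spirit of the bound $0.864$ of Hodges and Lehmann (1956) for the Wilcoxon test. Over the densities at which the gamma kernel attains the rate $n^{-2/5}$, the infimum of the efficiency of the smoothed histogram is exactly $1/\sqrt2$, and the supremum is infinite. Thus the gamma kernel can win in $L_1$, but only by a bounded factor.

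The classical Hardy inequality gives $\int|L_{1/2}f|\le2\int|L_1f|$. Together with the known upper and lower bounds on the risk, it yields only the efficiency $0.341$. The exact risk depends on where the bias is located relative to the standard deviation, and this matters. Against the drift $1/4$ the Hardy constant is again $2$, yet the efficiency can fall below $1/\sqrt2$.

Section 2 introduces the estimators. Section 3 finds the limit of the risk for every density and proves the efficiency bound. Section 4 treats generalized kernel estimators with other drifts.

## 2 The gamma kernel and the smoothed histogram

Let $X_1,\dots,X_n$ be iid with density $f$ on $(0,\infty)$. Put $\pi_z(t)=t^ze^{-t}/\Gamma(z+1)$. Both estimators have the form

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK(x/h,X_i/h),\tag{1}$$

where $K(x,\cdot)$ is the density of a positive random variable $Y_x$.

- For the gamma kernel ($a=1$), $K(x,t)=\pi_x(t)$. Then $Y_x$ is gamma with shape $x+1$.
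- For the smoothed histogram with bin width $h$ ($a=1/2$), $K(x,t)=\pi_{\lfloor t\rfloor}(x)$. Then $Y_x$ is a Poisson variable with mean $x$ plus an independent uniform variable on $(0,1)$.

We write $\|\cdot\|$ for the $L_1$ norm and for the total variation of a measure. Set

$$J_{hn}=\|\hat f-f\|,\qquad B_h(x)=Ef(hY_{x/h})-f(x),$$

$$s_n=n^{-1/2}h^{-1/4},\qquad \alpha(x)=\alpha_f(x)=\Big(\frac{f(x)}{2\sqrt{\pi x}}\Big)^{1/2}.$$

Bandwidths are deterministic. Derivatives are taken in the sense of distributions on the open half-line. The letter $C$ denotes constants that may change from line to line.

### 2.1 Preliminaries

Stirling's formula and the inequality $z\log(z/t)-z+t\ge(\sqrt z-\sqrt t)^2$ give, for both kernels,

$$K(x,t)\le C(1+x)^{-1/2}e^{-(\sqrt x-\sqrt t)^2/C}.\tag{2}$$

Hence $E|Y_x-x|^r\le C_r(1+x)^{r/2}$ for all $r>0$. Also, at every Lebesgue point $x>0$ of $f$,

$$E|f(hY_{x/h})-f(x)|\to0\qquad(h\to0).\tag{3}$$

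We have $EY_x=x+a$ and $E(Y_x-x)^2=x+O(1)$. As $x\to\infty$, it is standard that $(Y_x-x)/\sqrt x$ converges in law to a standard normal variable $Z$, and that

$$\sqrt x\int K(x,t)^2dt\to\frac1{2\sqrt\pi}.\tag{4}$$

We also need the negative moment bound

$$E(x/Y_x)^{3a/2}\le C\qquad(x\ge1).\tag{5}$$

For $a=1$ the left side is $x^{3/2}\Gamma(x-\frac12)/\Gamma(x+1)$. For $a=1/2$, use $\int_j^{j+1}y^{-3/4}dy\le4(j+1)^{-3/4}$ and $E(N+1)^{-1}\le1/x$, where $N$ is Poisson with mean $x$.

Let $\psi(v)=E|Z+v|$. For a function $\sigma\ge0$ and a finite signed measure $\nu=\beta\,dx+\nu_s$ with $\nu_s$ singular, define

$$\Psi(\sigma,\nu)=\int\sigma\,\psi(\beta/\sigma)\,dx+\|\nu_s\|.$$

The integrand is read as $|\beta|$ where $\sigma=0$. The functional $\Psi$ is even and convex in $\nu$, and homogeneous of degree one in $(\sigma,\nu)$. It is unchanged when the same change of variable is applied to the measures $\sigma\,dx$ and $\nu$. Finally,

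$$0\le\sigma\psi(\beta/\sigma)-|\beta|\le\psi(0)\sigma,\qquad \psi\ge\psi(0)=\sqrt{2/\pi}.\tag{6}$$

## 3 L₁ efficiency of the smoothed histogram relative to the gamma kernel

We first find the limit of the risk, with no assumption on $f$. Put $\kappa=\int_0^\infty|E\log(Y_x/x)|\,dx$, with the $Y_x$ of the smoothed histogram. We show below that $\kappa<\infty$.

**Theorem 3.1** *Let $f$ be any density on $(0,\infty)$. Let $\hat f$ be the gamma kernel estimator ($a=1$) or the smoothed histogram ($a=1/2$). Then*

$$Q_a(f)=\lim_{n\to\infty}n^{2/5}\inf_{h>0}E(J_{hn})$$

*exists in $(0,\infty]$. It is finite if and only if $\int\alpha<\infty$ and $L_af$ is a finite measure. In that case, whenever $h/s_n\to u\in(0,\infty)$,*

$$n^{2/5}E(J_{hn})\to u^{-1/5}\{\Psi(\alpha,uL_af)+u\kappa d\},\tag{7}$$

*and $Q_a(f)$ is the infimum of the right side over $u>0$. Here $d=-\lim_{x\downarrow0}xf'(x)\ge0$, and $d=0$ when $a=1$.*

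The condition $h/s_n\to u$ means that $h\sim u^{4/5}n^{-2/5}$, and it gives $s_n\sim u^{-1/5}n^{-2/5}$. The condition on $L_af$ allows corners, but not jumps in $(0,\infty)$. For $a=1/2$ it is the half-line counterpart of the saturation class found by Maier (1978) for Kantorovich polynomials, where the logarithm plays the same role as below.

The proof needs one lemma on the variation and one on the bias.

**Lemma 3.1** *Suppose that $h\to0$ and $s_n\to0$. Then $\liminf E(J_{hn})/s_n\ge\psi(0)\int\alpha$. If $\int\alpha<\infty$, then*

$$E(J_{hn})=\Psi(s_n\alpha,B_h)+o(s_n).$$

**Proof.** Let $x$ satisfy (3), with $f(x)>0$. By (3), (4) and the bound $K(x,t)\le C/\sqrt x$, we have $\operatorname{Var}\hat f(x)\sim s_n^2\alpha(x)^2$. Each observation contributes at most $Cs_n^2/\sqrt x=o(s_n)$ to (1). Lindeberg's theorem shows that $(\hat f(x)-E\hat f(x))/s_n\to\alpha(x)Z$ in law. The second moments are bounded, so convergence also holds in the Wasserstein distance of order one. Therefore

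$$s_n^{-1}E|\hat f(x)-f(x)|-\alpha(x)\,\psi\Big(\frac{B_h(x)}{s_n\alpha(x)}\Big)\to0 .$$

Fatou's lemma gives the first claim. The second follows from (6) and dominated convergence, once we show that

$$0\le D(x):=E|\hat f(x)-f(x)|-|B_h(x)|\le Cs_n\alpha(x).$$

The left inequality is Jensen's. For the right one, let $S$ be the standard deviation of $\hat f(x)$, so that $S^2\le Cs_n^2x^{-1/2}(f+B_h)$. If $B_h\le f$, then $D\le S\le Cs_n\alpha$. If $B_h>f$, then, since $\hat f\ge0$,

$$D=2E(f-\hat f)_+\le2f\,P(\hat f<f)\le 2fS/B_h\le Cs_n\alpha.\qquad\blacksquare$$

**Lemma 3.2** *Let $h\to0$.*

*(i) For every density $f$, $B_h/h\to L_af$ in the sense of distributions.*

*(ii) If $\nu=L_af=\beta\,dx+\nu_s$ is a finite measure, then $B_h/h\to\beta$ in measure and $\|B_h\|/h\to\|\nu\|+\kappa d$.*

**Proof.** (i) Put $m_j(t)=\int K(x,t)(x-t)^jdx$. For the smoothed histogram, $m_0=1$, $m_1=1+\lfloor t\rfloor-t$ and $m_2=t+O(1)$.

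For the gamma kernel, $m_0(t)\to1$ by Stirling's formula, and $m_0'(t)=\int_{-1}^0\pi_x(t)dx=O(e^{-t})$ as $t\to\infty$. So $m_0=1+O(e^{-t})$. The identity $x\pi_x=t\pi_{x-1}$ then gives $m_1=o(1)$ and $m_2=t+o(1)$.

Let $w\in C_c^\infty(0,\infty)$. Use Taylor's formula for $t$ in a compact neighborhood of the support of $w$, and use (2) for the remainder and for all other $t$. We obtain, uniformly in $t$,

$$h^{-1}\Big\{\int K(x,t/h)w(hx)dx-w(t)\Big\}=m_1(t/h)w'(t)+\tfrac12tw''(t)+o(1).$$

Integrate against $f$, applying the Riemann–Lebesgue lemma when $m_1$ is periodic. The limit is $\int f\,\{(1-a)w'+\frac12tw''\}$, which is $L_af$ applied to $w$.

(ii) *A representation of the bias.* Since $(x^{2a}f')'=2x^{2a-1}\nu$, there is a constant $d$ with

$$x^{2a}f'(x)=-d+2\int_{(0,x)}t^{2a-1}\nu(dt).\tag{8}$$

For $a=1$, integrability of $f$ forces $d=0$. For $a=1/2$, positivity forces $d\ge0$. In both cases $d=-\lim_{x\downarrow0}xf'(x)$.

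Let $\ell(x)=-1/x$ if $a=1$, and $\ell(x)=\log x$ if $a=1/2$. Put $e_t=2t^{2a-1}(\ell-\ell(t))_+$. Integrating (8) gives

$$f(y)-f(x)=-d\{\ell(y)-\ell(x)\}+\int\{e_t(y)-e_t(x)\}\nu(dt).$$

Let $\rho(x)=E\ell(Y_x)-\ell(x)$. For $a=1$ we have $\rho=0$. For $a=1/2$ we have $\rho=O(|\log x|)$ at $0$. At infinity, expand the logarithm to second order. The terms of order $1/x$ cancel, and (5) with Hölder's inequality bounds the remainder by $Cx^{-3/2}$. Thus $\kappa=\|\rho\|<\infty$.

Next, for $x\ne t$,

$$G(x,t):=Ee_t(Y_x)-e_t(x)=G_0(x,t)+2\rho(x)1_{\{x>t\}},$$

$$G_0(x,t)=2t^{2a-1}E\big[\,|\ell(Y_x)-\ell(t)|\,;\ t\text{ lies between }x\text{ and }Y_x\big].$$

Fubini's theorem applies because $0\le e_t'(y)\le2/y$. After rescaling we get

$$B_h(x)=-d\,\rho(x/h)+\int G(x/h,t/h)\,\nu(dt).\tag{9}$$

*The kernel $G$.* First let $t\le1$. For $a=1$, $G_0\le2$ on $x<t$, and $G_0\le2t^{x+1}/(x\Gamma(x+1))\le2/\Gamma(x+1)$ on $x>t$. For $a=1/2$, $G_0\le2EY_x/t\le3/t$ on $x<t$, and $G_0=2te^{-x}$ on $x>t$. So $\|G(\cdot,t)\|\le C$.

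Now let $t\ge1$ and $x=t+z\sqrt t>0$. For both choices of $\ell$,

$$t^{2a}|\ell(y)-\ell(t)|\le|y-t|\,(t/y)^a .$$

If $t$ lies between $x$ and $Y_x$, then $|Y_x-x|$ is at least $|Y_x-t|$ and at least $|x-t|$. Moreover $t/Y_x\le1$ if $x<t$, and $t/Y_x\le x/Y_x$ if $x>t$. Hölder's inequality, (5) and the bound on the fifteenth moment give

$$\sqrt t\,G_0(x,t)\le C\sqrt{\frac{1+x}t}\Big(1+\frac{|x-t|}{\sqrt{1+x}}\Big)^{-4}\le C(1+|z|)^{-3/2}.$$

Fix $z\ne0$ and let $t\to\infty$. The same moment bounds give uniform integrability, so the central limit theorem yields

$$\sqrt t\,G_0(x,t)\to\mu(z):=2E(Z-|z|)_+.$$

The function $\mu$ is a probability density. It follows that $\sup_t\|G(\cdot,t)\|<\infty$ and that $\sqrt t\,G(t+z\sqrt t,t)\to\mu(z)$ in $L_1(dz)$.

*Passage to the limit.* By (9) and dominated convergence,

$$\big\|B_h/h+d\,h^{-1}\rho(\cdot/h)-M_h\nu\big\|\to0,\qquad M_h\nu(x)=\int\frac1{\sqrt{ht}}\,\mu\Big(\frac{x-t}{\sqrt{ht}}\Big)\nu(dt).$$

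The operators $M_h$ are contractions, and $M_h\nu\to\nu$ weakly. Hence $\|M_h\nu\|\to\|\nu\|$, and $\limsup\int_0^\delta|M_h\nu|\le|\nu|(0,\delta]$ for every $\delta>0$. The mass of $h^{-1}\rho(\cdot/h)$ concentrates at $0$, so the two norms add in the limit.

Finally, $M_h\beta\to\beta$ in $L_1$, first for continuous $\beta$ with compact support and then by density. Also $M_h\nu_s\to0$ in measure, first for measures carried by a compact null set and then by regularity. ∎

### 3.1 Proof of Theorem 3.1

Suppose that $\int\alpha<\infty$, that $L_af$ is a finite measure, and that $h/s_n\to u$. Put $b_n=B_h/s_n$. By Lemma 3.1,

$$E(J_{hn})/s_n=\|b_n\|+\int\{\alpha\psi(b_n/\alpha)-|b_n|\}+o(1).$$

Lemma 3.2(ii), (6) and dominated convergence give (7).

Conversely, let $f$ be any density, and suppose that $E(J_{hn})=O(n^{-2/5})$ along some sequence of sample sizes $n\to\infty$ and bandwidths $h$. Then $\|B_h\|=O(n^{-2/5})$. We pass to subsequences freely.

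First, $h\to0$. If $h\to\infty$, then $E\hat f\le C/h\to0$ uniformly, which is impossible. If $h\to h_0\in(0,\infty)$, then $f(x)=Ef(h_0Y_{x/h_0})$ almost everywhere. The right side is continuous on $[0,\infty)$ and vanishes at infinity, so this version of $f$ has a maximum. By the mean value identity, the maximum is attained at some $x>0$. Since $K(x,\cdot)>0$ for $x>0$, $f$ is constant, which is impossible.

Second, $s_n\to0$. Otherwise we may assume that $n\sqrt h$ is bounded. Take a Lebesgue point $x$ with $f(x)>0$. With probability bounded away from zero, no observation lies within $2\sqrt{hx}$ of $x$. Given this event, the mean of $\hat f(x)$ is at most $f(x)/4+o(1)$, by (3) and Chebyshev's inequality. Thus $\liminf E|\hat f(x)-f(x)|>0$, and Fatou's lemma contradicts $E(J_{hn})\to0$.

Lemmas 3.1 and 3.2(i) now give

$$\liminf E(J_{hn})/s_n\ge\psi(0)\int\alpha,\qquad\liminf E(J_{hn})/h\ge\|L_af\|,$$

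where the last norm is infinite if $L_af$ is not a finite measure. Both right sides are positive, since no density is a linear combination of $1$ and $\ell$. So $s_n$ and $h$ are both $O(n^{-2/5})$. As $s_n^4h=n^{-2}$, both have exactly this order. Hence both right sides are finite, and (7) applies along a further subsequence. All the assertions follow. ∎

We now come to the main result. Let $\mathcal C$ be the set of nonzero, nonnegative $C^2$ functions on $[0,\infty)$ with bounded support.

**Theorem 3.2** *For every density $f$ on $(0,\infty)$,*

$$Q_{1/2}(f)\le2^{1/5}Q_1(f).\tag{10}$$

*The constant is best possible, even for densities in $\mathcal C$. The ratio $Q_1/Q_{1/2}$ is unbounded over these densities.*

*Moreover, let $Q_1(f)<\infty$ and $h\sim\lambda n^{-2/5}$, for any $\lambda>0$. Then the risk of the smoothed histogram with $\lceil\sqrt2\,n\rceil$ observations and bin width $h/2$ is at most $1+o(1)$ times the risk of the gamma kernel estimator with $n$ observations and bandwidth $h$.*

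When $Q_a<\infty$, the sample size needed for risk $\varepsilon$ is asymptotic to $(Q_a/\varepsilon)^{5/2}$. So (10) says that the relative efficiency $(Q_1/Q_{1/2})^{5/2}$ is at least $1/\sqrt2$.

The key is the following inequality, in which the weight $\sigma$ depends on the function $F$. We prove it by exhibiting the difference of the integrands as a derivative plus a nonnegative term. This is a classical device of the calculus of variations (Hardy, Littlewood and Pólya, 1952, Chapter VII).

**Lemma 3.3** *Let $F\ge0$ on $\mathbb R$, with $F'\in L_1(\mathbb R)$ and $F''$ a finite measure. Let $\sigma(s)$ be a positive multiple of $\sqrt{F(s)}\,e^{\tau s}$.*

*(i) If $\tau\ge1/2$, then $\Psi(\sigma,F')\le\Psi(\sigma,F''+F')$.*

*(ii) If $\tau\ge-3/4$, then $\Psi(\sigma,\frac12F'')\le\Psi(\sigma,F''+F')$.*

**Proof.** *Reduction.* Consider the function of Huber (1964),

$$H(v)=\max_{|\theta|\le1}(\theta v-\theta^2/2)=\begin{cases}v^2/2,&|v|\le1,\\|v|-1/2,&|v|>1.\end{cases}$$

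Define $\Phi$ like $\Psi$, with $H$ in place of $\psi$. Let $\varphi$ be the standard normal density. Since $\psi''(v)=2\varphi(v)=\int_{|v|}^\infty2z\varphi(z)dz$ and $\int_0^\infty2z^2\varphi(z)dz=1$,

$$\Psi(\sigma,\nu)=\psi(0)\int\sigma+\int_0^\infty2z^2\varphi(z)\,\Phi(z\sigma,\nu)\,dz .$$

It is therefore enough to prove both inequalities for $\Phi$.

We may also assume that $F$ is smooth and positive. Indeed, mollify $F$ at scale $\varepsilon$ and add $\varepsilon$. The corresponding weight $\sigma_\varepsilon$ tends to $\sigma$ locally uniformly. For each measure $\nu$ in the statement, the mollified measures $\nu_\varepsilon$ are tight, converge almost everywhere to the density of the absolutely continuous part of $\nu$, and satisfy $\|\nu_\varepsilon\|\to\|\nu\|$. Since

$$0\le|\nu_\varepsilon|-\sigma_\varepsilon H(\nu_\varepsilon/\sigma_\varepsilon)\le\min(|\nu_\varepsilon|,\sigma_\varepsilon),$$

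we get $\Phi(\sigma_\varepsilon,\nu_\varepsilon)\to\Phi(\sigma,\nu)$.

*An auxiliary function.* Put

$$P=-F',\qquad p=P/F,\qquad v=P/\sigma,\qquad y=P'/\sigma,\qquad\gamma=-\sigma'/\sigma=p/2-\tau .$$

Then $v'=y+\gamma v$, and $p'=p(y/v+p)$ where $v\ne0$. Write $H=H(v)$, $\eta=H'(v)$ and $\chi=\eta^2/2$. We have

$$v\eta=H+\chi,\qquad H-\chi=|v-\eta|\ge0,\qquad \eta/2\le H/v\le\eta\quad(v>0).$$

Let $W=\sigma H(v)\,\omega(p)$, and put $q=p\,\omega'(p)$. In both cases below, $\omega$ is Lipschitz and nonincreasing, equals $1$ on $(-\infty,1]$, and satisfies $\omega+q\ge0$. We have $0\le W\le|P|$, and $P\to0$ at $\pm\infty$ because $P$ and $P'$ are integrable. So $\int_{-R}^RW'\to0$ as $R\to\infty$.

Differentiation gives, almost everywhere,

$$W'/\sigma=\theta y+\omega\gamma\chi+pqH,\qquad\theta=\omega\eta+qH/v,\tag{11}$$

where $qH/v$ is read as $0$ when $q=0$. Note that

$$\theta v=\omega(H+\chi)+qH,\qquad\theta=t\eta\quad\text{with}\quad0\le t\le\omega+q/2\le1.\tag{12}$$

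*Proof of (i).* It suffices to show that

$$\Delta_1:=H(y+v)-H(v)-W'/\sigma\ge0,$$

and then to multiply by $\sigma$ and integrate. From $H(y+v)\ge\theta(y+v)-\theta^2/2$, (11) and (12),

$$\Delta_1\ge H\,(\omega+q-pq-1)+\chi\,(\omega-\omega\gamma-t^2).$$

Here $\gamma\le(p-1)/2$. For $p\le1$ the right side equals $-\gamma\chi\ge0$.

For $p>1$, put $r=1/p$ and choose $\omega=2r-r^2$. Then $q=2r^2-2r$, $\omega+q=r^2$ and $t\le r$. Therefore

$$\Delta_1\ge H(1-r)^2+\tfrac12\chi(1-r)(5r-2)\ge\tfrac32\chi\,r(1-r)\ge0 .$$

*Proof of (ii).* It suffices to show, with another choice of $\omega$, that

$$\Delta_2:=2H(y+v)-2H(y/2)-W'/\sigma\ge0 .$$

Let $\zeta=H'(y/2)\in[-1,1]$. Then

$$2H(y/2)=\zeta y-\zeta^2,\qquad2H(y+v)\ge(\zeta+\theta)(y+v)-\tfrac14(\zeta+\theta)^2 .$$

Also $\zeta v\ge\zeta\eta-(H-\chi)$. Minimizing a quadratic in $\zeta$ and using (12), we find

$$\zeta\eta+\zeta^2-\tfrac14(\zeta+\theta)^2\ge-\tfrac13(\eta^2-\eta\theta+\theta^2)\ge-\tfrac23\chi .$$

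Together with (11) and (12), these bounds give

$$\Delta_2\ge(H-\chi)\big[\omega+q-pq-1\big]+\chi\big[\omega(2-\gamma)+q-pq-\tfrac23\big].$$

Now $\gamma\le p/2+3/4$. For $p\le7/6$ choose $\omega=1$. The first bracket vanishes, and the second equals $4/3-\gamma\ge0$.

For $p>7/6$, put $m=p+1/6>4/3$ and choose $\omega=4/(3m)$. Then $q=-p\omega/m$, so $\omega+q\ge0$. Further,

$$q-pq=\omega\,p(p-1)/m\ge\omega(m-\tfrac43),\qquad2-\gamma\ge\tfrac43-\tfrac m2 .$$

The first bracket is at least $\omega(m-\frac13)-1=\frac13-\frac4{9m}\ge0$. The second is at least $\omega m/2-\frac23=0$. ∎

We translate the lemma to the half-line. Let $a\ne1/2$, and let $f\ge0$ be such that $f'\in L_1$ and $L_af$ is a finite measure. Put $c=2a-1$, $x=e^{s/c}$ and $F(s)=f(x)$. The measures $L_af$, $L_{1/2}f$ and $(a-\frac12)f'$ become $|c|/2$ times $F''+F'$, $F''$ and $F'$ respectively. The measure $\alpha\,dx$ becomes a multiple of $\sqrt F e^{\tau s}ds$, with $\tau=3/(4c)$. Hence, for all $u>0$,

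$$\Psi\big(\alpha,u(a-\tfrac12)f'\big)\le\Psi(\alpha,uL_af)\qquad\text{if }\tfrac12<a\le\tfrac54,\tag{13}$$

$$\Psi\big(\alpha,\tfrac u2L_{1/2}f\big)\le\Psi(\alpha,uL_af)\qquad\text{if }a>\tfrac12\text{ or }a\le0.\tag{14}$$

We prove sharpness for arbitrary drifts, with a view to Section 4. For $f\in\mathcal C$, real $a$ and $N\ge0$, put

$$Q_a(f,N)=\inf_{u>0}u^{-1/5}\{\Psi(\alpha_f,uL_af)+uN\},\qquad Q_a(f)=Q_a(f,0).$$

For densities this agrees with Theorem 3.1. Since $Q_a(tf)=t^{3/5}Q_a(f)$, ratios $Q_b/Q_a$ do not depend on the normalization of $f$. For $a\ne1/2$, let

$$k=k(b,a)=1+\frac{|b-a|}{|a-1/2|}.$$

**Lemma 3.4** *Let $a\ne b$ and $S=\sup_{\mathcal C}Q_b/Q_a$. If $a=1/2$, then $S=\infty$. Otherwise $S\ge k^{1/5}$, and*

$$S\ge Q_b(f,kN)/Q_a(f,N)\qquad(f\in\mathcal C,\ N>0).\tag{15}$$

**Proof.** We add to $f$ a narrow bump at the origin, which creates bias but almost no variation. For $g\in\mathcal C$, let $f_\delta=f+g(\cdot/\delta)$. The norm of $L_a[g(\cdot/\delta)]$ equals $\|L_ag\|$. On the support of the bump, the integrals of $\alpha_f$, $\alpha_{f_\delta}$ and $|L_af|$ tend to $0$ with $\delta$. By (6),

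$$\Psi(\alpha_{f_\delta},uL_af_\delta)=\Psi(\alpha_f,uL_af)+u\|L_ag\|+(1+u)\,o(1),$$

uniformly in $u$. The relative error is thus uniformly small, and the same holds for $b$. Consequently

$$S\ge Q_b(f,\|L_bg\|)/Q_a(f,\|L_ag\|).$$

Take $g(x)=\int_{\log x}^\infty P$, with $0\le P\in C_c^\infty(\mathbb R)$. Then $2\|L_ag\|=\|P'+cP\|$, where $c=2a-1$, and similarly for $b$ with $c'=2b-1$.

If $c\ne0$, obtain $P$ by cutting off and mollifying $P_0(s)=2Ne^{-cs}1_{\{cs>0\}}$. We have $P_0'+cP_0=\pm2N\delta_0$ and $P_0'+c'P_0=\pm2N\delta_0+(c'-c)P_0$. So $\|L_ag\|\to N$ and $\|L_bg\|\to kN$. This proves (15), since $Q_a(f,\cdot)$ and $Q_b(f,\cdot)$ are concave, hence continuous on $(0,\infty)$.

If $c=0$, replace $P(s)$ by $P(s/R)$ and let $R\to\infty$. Then $\|L_ag\|$ is constant while $\|L_bg\|\to\infty$.

Finally, (6) gives, for every drift and with $C^*=5(8\pi)^{-2/5}$,

$$C^*\|\alpha\|^{4/5}N^{1/5}\le Q_a(f,N)\le C^*\|\alpha\|^{4/5}(N+\|L_af\|)^{1/5}.\tag{16}$$

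Thus $S=\infty$ if $c=0$. If $c\ne0$, let $N\to\infty$ in (15). ∎

### 3.2 Proof of Theorem 3.2

We may assume that $Q_1(f)<\infty$. By Theorem 3.1, $\int\alpha<\infty$ and $L_1f$ is a finite measure. Formula (8) and Fubini's theorem give $\|f'\|\le2\|L_1f\|$. So $L_{1/2}f=L_1f-f'/2$ is a finite measure, and (7) holds for both estimators with $d=0$. By (14) with $a=1$, for every $u>0$,

$$Q_{1/2}(f)\le(u/2)^{-1/5}\Psi(\alpha,\tfrac u2L_{1/2}f)\le2^{1/5}u^{-1/5}\Psi(\alpha,uL_1f).$$

Taking the infimum over $u$ proves (10).

Replacing $(n,h)$ by $(\lceil\sqrt2n\rceil,h/2)$ leaves $s_n$ asymptotically unchanged and halves $u$. The last assertion therefore also follows from (7) and (14).

Sharpness and unboundedness are Lemma 3.4 with $(b,a)=(\frac12,1)$ and $(b,a)=(1,\frac12)$ respectively. ∎

The two estimators can even have different rates. For $f(x)=\log(1/x)$ on $(0,1)$ we have $L_{1/2}f=\frac12\delta_1$, while $f'\notin L_1$. Theorem 3.1 gives $Q_{1/2}(f)<\infty=Q_1(f)$.

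## 4 L₁ efficiency of generalized kernel estimates

Consider now any estimator (1) in which $K(x,\cdot)$ is the density of a positive random variable $Y_x$. We say that it has drift $a\in\mathbb R$ if the following conditions hold, with limits taken as $x\to\infty$.

**Conditions A:**

(A.1) $K(x,t)\le C/\sqrt x$, and $\sqrt x\int K(x,t)^2dt\to1/(2\sqrt\pi)$.

(A.2) $EY_x-x\to a$, and $E(Y_x-x)^2/x\to1$.

(A.3) $E(Y_x-x)^4\le C(1+x)^2$.

**Example 1** Let $Y_x$ be gamma with shape $r(x)\ge1$, where $r$ is continuous on $[0,\infty)$ and $r(x)=x+a$ for large $x$. Conditions A hold, by Stirling's formula. Chen's modified gamma kernel has $r(x)=1+x^2/4$ for $x<2$ and $r(x)=x$ otherwise, so its drift is $0$.

Let $f\in\mathcal C$ be a density supported in $[0,M]$. By Taylor's formula, $B_h/h\to L_af$ boundedly on $(0,2M]$. For $x>2M$ and small $h$, (A.3) gives $|B_h(x)|\le Ch^2/x^2$. So the convergence holds in $L_1$. The proof of Lemma 3.1 used only (A.1) and (3), and (3) holds here by continuity. Therefore

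$$Q_a(f)=\inf_{\lambda>0}\ \lim_{n\to\infty}n^{2/5}E(J_{hn})\Big|_{h=\lambda n^{-2/5}}.$$

The worst-case efficiency of drift $b$ relative to drift $a$, over these densities, is thus

$$e(b,a)=\inf_{f\in\mathcal C}\big(Q_a(f)/Q_b(f)\big)^{5/2}.$$

### 4.1 Main results of the section

**Theorem 4.1** *Suppose that one of the following holds:*

*(i) $1/2<a\le5/4$, and $b$ is any real number;*

*(ii) $a\le0$ or $a>1/2$, and $b$ lies between $1/2$ and $a$, endpoints included.*

*Then*

$$e(b,a)=k^{-1/2}=\left(\frac{|a-1/2|}{|a-1/2|+|b-a|}\right)^{1/2}.\tag{17}$$

*For all $a\ne1/2$ and all $b$, we have $0.482\,k^{-1/2}\le e(b,a)\le k^{-1/2}$. For all $b\ne1/2$, we have $e(b,1/2)=0$.*

In particular, the drift $1/2$ of the smoothed histogram is the only one whose worst-case efficiency is positive against every other drift.

**Proof.** The upper bound and the last claim are Lemma 3.4.

In case (i), $k^{-1}L_bf$ is a convex combination of $L_af$ and $\pm(a-\frac12)f'$. In case (ii), write $b=\frac12+\theta(a-\frac12)$ with $0\le\theta\le1$. Then $k=2-\theta$ and $L_b=\theta L_a+(1-\theta)L_{1/2}$, so $k^{-1}L_bf$ is a convex combination of $L_af$ and $\frac12L_{1/2}f$. Convexity, with (13) or (14), gives

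$$\Psi(\alpha,uk^{-1}L_bf)\le\Psi(\alpha,uL_af)\qquad(u>0).$$

Hence $Q_b\le k^{1/5}Q_a$, which proves (17).

For the general lower bound, let $P(s)=-e^sf'(e^s)$ and $c=2a-1$. Integrating $(P'+cP)\operatorname{sign}P$ gives $\|cP\|\le\|P'+cP\|$. Therefore $\|L_bf\|\le k\|L_af\|$. As in Devroye and Penrod (1984), Jensen's inequality gives

$$Q_a(f)\ge C_0\|\alpha\|^{4/5}\|L_af\|^{1/5},\qquad C_0=\inf_{u>0}\psi(u)u^{-1/5}=1.02849\ldots$$

Combine this with (16) for $b$ and $N=0$, and note that $(C_0/C^*)^{5/2}>0.482$. ∎

The bound $\|L_bf\|\le k\|L_af\|$ is sharp for every $a\ne1/2$ and every $b$. One might therefore expect (17) to hold without restriction. It does not.

**Theorem 4.2** *If $a\ne1/2$ and $|b-\frac14|>k\,|a-\frac14|$, then $e(b,a)<k^{-1/2}$. In particular, $e(\frac12,a)<1/\sqrt2$ for $\frac18<a<\frac38$.*

**Proof.** Let $g$ be smooth and positive on $[0,\infty)$, with $g(x)=\sqrt x$ for $x\ge1$. Let $w\ge0$ be smooth, with bounded support, and equal to $1$ on $[0,1]$. Put

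$$f(x)=\sqrt\varepsilon\,g(x/\varepsilon)\,w(x)^4,\qquad I_a=\int_{\{f>0\}}(L_af)^2/\alpha .$$

On $[\varepsilon,1]$, $\alpha$ is an absolute constant and $L_af=\frac12(a-\frac14)x^{-1/2}$. The contributions of $(0,\varepsilon)$ and $(1,\infty)$ to $I_a$ are finite and do not depend on $\varepsilon$. So, with an absolute constant $C_1>0$,

$$I_a=C_1(a-\tfrac14)^2\log(1/\varepsilon)+O(1).$$

Fix $\varepsilon$ so small that $I_b>k^2I_a$.

We have $0\le\psi(v)-\psi(0)\le\psi(0)v^2/2$, with asymptotic equality on the right as $v\to0$. By dominated convergence, as $u\to0$,

$$\Psi(\alpha,uL_af)=\psi(0)\{\|\alpha\|+u^2I_a/2\}+o(u^2),$$

and likewise for $b$. Thus $\Psi(\alpha,uk^{-1}L_bf)>\Psi(\alpha,uL_af)$ for all small $u>0$. Now

$$Q_b(f,kN)=k^{1/5}\min_{u>0}u^{-1/5}\{\Psi(\alpha,uk^{-1}L_bf)+uN\}.$$

By (16), a minimizer satisfies $u^{4/5}N=O(N^{1/5})$, so it tends to $0$ as $N\to\infty$. Hence $Q_b(f,kN)>k^{1/5}Q_a(f,N)$ for large $N$, and (15) concludes the proof. ∎

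### 4.2 Worst-case efficiencies of some density estimates

| Estimator | Relative to the gamma kernel | Relative to the smoothed histogram | Relative to the modified gamma kernel |
|---|---|---|---|
| Gamma kernel ($b=1$) | $1$ | $0$ | between $0.278$ and $1/\sqrt3$ |
| Smoothed histogram ($b=1/2$) | $1/\sqrt2$ | $1$ | $1/\sqrt2$ |
| $L_2$-optimal drift ($b=1/4$) | $\sqrt{2/5}$ | $0$ | $\sqrt{2/3}$ |
| Modified gamma kernel ($b=0$) | $1/\sqrt3$ | $0$ | $1$ |

Table 1: Worst-case $L_1$ efficiency over $C^2$ densities with bounded support, from Theorem 4.1.

## 5 Conclusion

Whenever the gamma kernel estimator attains the $L_1$ rate $n^{-2/5}$, the smoothed histogram asymptotically does at least as well with $\sqrt2$ times as many observations. No smaller factor works for all such densities, and no factor works in the other direction. Under Conditions A, every drift other than $1/2$ can be arbitrarily inefficient in $L_1$, including the drift that is best in $L_2$.

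We have not compared the estimators at densities where both converge more slowly than $n^{-2/5}$. The exact value of $e(b,a)$ outside the cases settled by Theorem 4.1 also remains open.
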